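# Computing the G-Wishart normalising constant across incomplete separators

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The marginal likelihood of a graphical Gaussian model is determined by the G-Wishart normalising constant $I_G(\delta,D)$. Atay-Kayis & Massam (2005) wrote this constant as an expectation, to be estimated by simulation. We evaluate it without simulation, for arbitrary positive definite $D$, on classes of nondecomposable graphs with arbitrarily large prime components. If $G$ is series-parallel and $\delta$ is a positive even integer, then $I_G(\delta,D)$ is an elementary function of $D$. If $G$ has treewidth at most three and $\delta\ge2$, a deterministic algorithm attains relative error $\epsilon$ at a cost polynomial in $\log(1/\epsilon)$, the number of vertices, $\delta$ and the condition number of the correlation matrix of $D$. The same holds for graphs assembled from pieces of bounded size along separators of at most three vertices. With $1/\epsilon$ in place of $\log(1/\epsilon)$, it holds for all graphs of bounded treewidth. For an arbitrary graph, we extend the Monte Carlo identity so that such parts can be integrated out before simulation begins.

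*Some keywords:* Closed form; Deterministic integration; G-Wishart distribution; Marginal likelihood; Series-parallel graph; Treewidth.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $V=\{1,\ldots,p\}$. In the corresponding graphical Gaussian model, the precision matrix lies in the cone $M^+(G)$ of positive definite matrices that vanish at the missing edges of $G$. The conjugate G-Wishart prior has normalising constant

$$I_G(\delta,D)=\int_{M^+(G)}|K|^{(\delta-2)/2}\exp\{-\tfrac12\langle K,D\rangle\}\,dK, \tag{1}$$

where $\langle K,D\rangle=\operatorname{tr}(KD)$, $\delta>0$ and $D$ is positive definite. If $U$ is the matrix of sums of squares and products of $n$ observations, the marginal likelihood is $(2\pi)^{-np/2}I_G(\delta+n,D+U)/I_G(\delta,D)$.

The constant factorises across complete separators, and is therefore explicit for decomposable graphs (Dawid & Lauritzen, 1993; Roverato, 2002). For general graphs, Theorem 1 of Atay-Kayis & Massam (2005) states that

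$$I_G(\delta,D)=C_G\,\mathbb E\{f_G(\psi)\}, \tag{2}$$

where $C_G$ is explicit, $0<f_G\le1$, and $\psi$ consists of $p+|E|$ independent chi and normal variables. Each further decimal digit obtained from (2) requires a hundred times as many draws.

Several alternatives have appeared since. Uhler et al. (2018) gave a representation for all graphs by nested series and differential operators. For $D=I$, they found closed forms for complete bipartite graphs and for graphs that one added edge makes decomposable. Wong et al. (2024) used Fourier inversion to obtain an integral with one variable for each edge added in a triangulation, and simplified it for several families. Mohammadi et al. (2023) approximated ratios of prior constants, and Bhadra et al. (2024) estimated the marginal likelihood from Markov chain output. For $\delta\ge2$, randomised algorithms for log-concave integrals apply, at a cost polynomial in $1/\epsilon$ (Lovász & Vempala, 2006). To our knowledge, when the number of added edges is unbounded, this work provides neither an elementary formula in $D$ nor a cost polynomial in both $p$ and $\log(1/\epsilon)$.

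We obtain both by continuing the decomposition of $G$ across separators that are not complete.

* Theorem 1 extends (2), for every graph, by integrating out any chosen set of vertices. Its constant is never larger than $C_G$. The other two theorems evaluate the factors that it introduces.
* Theorem 2 gives a closed form for every series-parallel graph, every $D$ and every positive even $\delta$.
* Theorem 3 gives a deterministic algorithm for bounded treewidth and real $\delta\ge2$. Its cost is polynomial in $p$, $\delta$, a condition number and $1/\epsilon$. Under a condition on the separators, which can always be met at treewidth three, $1/\epsilon$ is replaced by $\log(1/\epsilon)$.

The proofs use several earlier ideas. Theorem 1 is a Schur complement calculation of the kind made by Uhler et al. (2018). Theorem 2 starts from the Fourier inversion of Wong et al. (2024), and uses the angular coordinates that Barrett et al. (1993) and Laurent (1997) applied to matrix completion. Theorem 3 combines the usual recursion on a junction tree with Tkachov's (1997) use of Bernstein identities to smooth an integrand. Lee (2026) treats the related problem of computing volumes of polytopes attached to series-parallel graphs. The main new steps are the induction in Theorem 2 and the complex rescaling in Lemma 4.

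## 2 Preliminaries: shifted integrals and graphs

Write $\bar E(A)$ for the set of missing edges within $A\subset V$, and $G_A$ for the induced subgraph. A vector indexed by pairs is identified with the symmetric matrix having those entries and zeros elsewhere. Matrices are restricted, or padded with zeros, as the context requires. The imaginary unit is $\mathrm i$.

Let $d_i$ be the degree of vertex $i$, and $\nu_i$ the number of its neighbours $j>i$. Rescaling $K$ shows that (1) is $\prod_iD_{ii}^{-(\delta+d_i)/2}$ times the constant for the correlation matrix of $D$. **From now on $D$ is a correlation matrix, with least eigenvalue $\lambda>0$.**

Let $D^{-1}=T^{\mathsf T}T$, with $T=(t_{ij})$ upper triangular and $t_{ii}>0$, and put

$$c_k=2^{(\delta+k)/2}(2\pi)^{k/2}\,\Gamma\!\left(\frac{\delta+k}2\right),\qquad C_G=\prod_{i=1}^pc_{\nu_i}t_{ii}^{\delta+d_i}.$$

For $x$ indexed by $\bar E(V)$, let $m_G(x)$ be the integral (1) with the constraints $K_e=0$ replaced by $K_e=x_e$. Take independent variables $\psi_{ii}\sim\chi_{\delta+\nu_i}$, and $\psi_{ij}\sim N(0,1)$ for the edges $ij$ with $i<j$. Complete the upper triangular matrix $\psi$, in lexicographic order, so that $(\psi T)^{\mathsf T}\psi T$ equals $x$ at the missing edges. Set

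$$f_G(\psi,x)=\exp\Big(-\tfrac12\sum_{e\in\bar E(V)}\psi_e^2\Big).$$

**Proposition 1.** *For $\delta>0$, we have $m_G(x)=C_G\,\mathbb E\{f_G(\psi,x)\}$, and $m_G$ is continuous. For $\delta\ge2$,*

$$|\log m_G(x)-\log m_G(0)|\le p\|x\|_1,\qquad I_G(\delta,D)\ge p^{-|E|}\exp(-2p). \tag{3}$$

*Proof.* At $x=0$, the identity is (2). It follows from the changes of variable $K=\phi^{\mathsf T}\phi$ and $\phi=\psi T$, whose Jacobian matrices are triangular in lexicographic order. Their diagonal entries do not involve $x$, so the same calculation gives the general case. Continuity follows by dominated convergence.

Let $a=\|x\|_1$, so that $0\preceq aI\pm x\preceq2aI$. The translation $K\mapsto K+aI+x$ maps the domain of $m_G(0)$ into that of $m_G(x)$. It does not decrease $|K|$, and it increases $\langle K,D\rangle$ by at most $2ap$. Thus $m_G(x)\ge\exp(-ap)m_G(0)$, and translation by $aI-x$ gives the reverse comparison.

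For the last bound, integrate over $2\le K_{ii}\le3$ and $|K_e|\le1/(2p)$, where $I\preceq K\preceq4I$. □

Being a convergent Laplace transform, $I_G(\delta,D)$ is analytic in $D$.

Suppose that a decomposable graph $G^*$ is numbered so that the later neighbours $N_v$ of each vertex $v$ form a complete set. The integral then factorises over the rows of $\phi$ (Roverato, 2000). Row $v$ is supported on $N_v\cup\{v\}$ and, with $\nu_v=|N_v|$, has weight

$$2\phi_{vv}^{\delta+\nu_v-1}\exp(-\tfrac12\phi_vD\phi_v^{\mathsf T}),\qquad\phi_{vv}>0. \tag{4}$$

Consequently

$$I_{G^*}(\delta,D)=\prod_vc_{\nu_v}|D_{N_v}|^{(\delta+\nu_v-1)/2}\,|D_{N_v\cup\{v\}}|^{-(\delta+\nu_v)/2}. \tag{5}$$

A *tree decomposition* of $G$ is a tree of subsets of $V$, called bags, such that every vertex and edge lies in a bag and the bags containing any given vertex form a subtree. Its *separators* are the intersections of adjacent bags. The *treewidth* is the least possible size of the largest bag, minus one.

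A graph is *series-parallel* if its treewidth is at most two or, equivalently, if it has no $K_4$ minor. To *eliminate* a vertex of degree two is to join its neighbours, if they are not already adjacent, and delete it. A two-connected series-parallel graph can be reduced by eliminations to any one of its edges (Duffin, 1965).

## 3 The normalising constant across incomplete separators

Let $A\subset V$ be nonempty, and number its vertices last. Partition $V\setminus A$ into sets $W_1,\ldots,W_r$ with no edges between different sets. Let $S_k\subset A$ be the set of neighbours of $W_k$, and let $G_k$ be $G_{W_k\cup S_k}$ with $S_k$ made complete. Put

$$J_k(D)=I_{G_k}(\delta,D)/I_{S_k}(\delta,D),$$

where $I_S$ refers to the complete graph on $S$, and $I_\emptyset=1$.

**Theorem 1.** *Let $G$ be arbitrary and $\delta>0$. There are random vectors $X_k$, indexed by $\bar E(S_k)$, with $\mathbb E\exp(y^{\mathsf T}X_k)=J_k(D+y)/J_k(D)$ for small $y$, such that*

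$$I_G(\delta,D)=C'\,\mathbb E\Big\{f_{G_A}\Big(\psi,\sum_kX_k\Big)\Big\},\qquad C'=C_{G_A}\prod_kJ_k(D). \tag{6}$$

*Here $\psi$ consists of the chi and normal variables for $G_A$, and $\psi,X_1,\ldots,X_r$ are independent. Moreover, $C'\le C_G$.*

*Proof.* Put $Z_k=K_{S_kW_k}K_{W_k}^{-1}K_{W_kS_k}$. Let $K^{[k]}$ be the matrix on $W_k\cup S_k$ that agrees with $K$ in the rows and columns $W_k$ and has $S_k$-block $Z_k$. With $K'=K_A-\sum_kZ_k$,

$$K=K'+\sum_kK^{[k]},\qquad |K|=|K'|\prod_k|K_{W_k}|.$$

Also, $K$ is positive definite exactly when $K'$ and all the $K_{W_k}$ are.

Let $\mu_k$ be the measure on the free entries in the rows $W_k$ with density $|K_{W_k}|^{(\delta-2)/2}\exp\{-\langle K^{[k]},D\rangle/2\}$ on $K_{W_k}\succ0$. Let $X_k$ be the restriction of $-Z_k$ to $\bar E(S_k)$. Given these rows, the free entries of $K'$ are translates of those of $K_A$, and its other entries equal $\sum_kX_k$. Hence

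$$I_G(\delta,D)=\int m_{G_A}\Big(\sum_kX_k\Big)\prod_kd\mu_k .$$

The same calculation for $G_k$ shows that $\mu_k$ has mass $J_k(D)$. Replacing $D$ by $D+y$ multiplies its density by $\exp(y^{\mathsf T}X_k)$. Normalising the $\mu_k$ and applying Proposition 1 proves (6).

Let $G^+$ be $G$ with $A$ made complete. Applying (6) and (2) to $G^+$ gives $C_{G^+_A}\prod_kJ_k(D)\le C_{G^+}$. Since $A$ is numbered last, $D_A^{-1}=T_A^{\mathsf T}T_A$, and therefore $C_{G^+}/C_G=C_{G_A^+}/C_{G_A}$. It follows that $C'\le C_G$. □

The choice $A=V$ gives (2). Since $0<f\le1$, the relative variance of one draw is at most $C'/I_G-1$, compared with the bound $C_G/I_G-1$ for (2).

**Corollary 1.** *Let $G$ be two-connected and not series-parallel. The sets $A$ and $W_k$ can be chosen so that every $G_k$ is series-parallel and (6) involves at most $5(|E|-p)$ independent univariate variables.*

*Proof.* Eliminate vertices of degree two until none remains. This leaves a two-connected graph $H$, on a set $A$, with minimum degree at least three. Elimination does not increase the number of edges minus the number of vertices. As $3|A|\le2|E(H)|$, we obtain $|A|\le2(|E|-p)$ and $|E(H)|\le3(|E|-p)$.

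Throughout, two surviving vertices are adjacent exactly when they are joined in $G$ by a path whose interior has been eliminated. Applied to the last vertex eliminated from a component of $G_{V\setminus A}$, this shows that the neighbours of the component form an edge of $H$. Group the components by that edge to form the $W_k$. The same eliminations reduce $G_k$ to an edge, so $G_k$ is series-parallel. Finally, (6) has one variable for each vertex and edge of $H$. □

## 4 A closed form for series-parallel graphs

### 4.1 The method

The calculation has three steps.

*Step 1.* Express $I_G$ as an integral over complex angles attached to the edges of a triangulation.

*Step 2.* Convert each one-dimensional integration into a finite sum of residues.

*Step 3.* Show that these sums preserve a class of elementary functions.

Let $G$ be two-connected and series-parallel, and reduce it by eliminations to an edge $e_0\in E$. Let $F$ be the set of added edges, $\tau=|F|$, and $G^*=(V,E\cup F)$. Each eliminated vertex $v$ determines a triangle, with two *sides* at $v$ and an opposite *base* $b(v)$. Every edge of $F$ is a base. Every edge other than $e_0$ is a side of exactly one triangle, and passing repeatedly from side to base leads to $e_0$. We say that $e'$ is *below* $e\ne e'$ if the chain starting at $e'$ passes through $e$.

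Put $\theta_e=\arccos D_e$. A $3\times3$ matrix with unit diagonal and off-diagonal entries $\cos z,\cos u,\cos w$ has determinant

$$\begin{aligned}\Delta(z,u,w)&=4\sin\sigma\,\sin(\sigma-z)\sin(\sigma-u)\sin(\sigma-w)\\&=-\{\cos u-\cos(w+z)\}\{\cos u-\cos(w-z)\},\end{aligned} \tag{7}$$

where $\sigma=(z+u+w)/2$. For angles in $(0,\pi)$, the matrix is positive definite exactly when the four arguments of the sines lie in $(0,\pi)$. These are the spherical triangle inequalities.

Let $\mathcal P\subset(0,\pi)^{E\cup F}$ be the open convex set on which these inequalities hold in every triangle. Write $\Delta_v$ for (7) in triangle $v$. For $\operatorname{Re}z\in\mathcal P$, define

$$\Psi(z)=(\sin z_{e_0})^{-\delta-1}\prod_{e\in F}\sin z_e\,\prod_v(\sin z_{b(v)})^{\delta+1}\Delta_v(z)^{-(\delta+2)/2}.$$

Each sine here and in (7) has positive real part, and we take its principal power.

**Lemma 1.** *For $\delta>0$,*

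$$I_G(\delta,D)=\frac{c_0c_1c_2^{p-2}}{(2\pi)^\tau}\int_{\mathbb R^F}\Psi(\theta+\mathrm it)\,dt, \tag{8}$$

*and the integral converges absolutely.*

*Proof.* For $0<a<\pi$ and real $y$,

$$\tfrac12\sin a\,\exp|y|\le|\sin(a+\mathrm iy)|\le\exp|y|.$$

Let $\theta\in\mathcal P$ and $t\in\mathbb R^{E\cup F}$, and let $m_v$ be the largest $|t_e|$ in triangle $v$. The absolute imaginary parts of the four arguments in (7) sum to at least $2m_v$. Therefore $|\Delta_v(\theta+\mathrm it)|\ge\Delta_v(\theta)\exp(2m_v)/16$.

We also have

$$\sum_{e\in F}|t_e|\le\sum_v|t_{b(v)}|,\qquad \sum_v(m_v-|t_{b(v)}|)\ge\|t\|_\infty-|t_{e_0}|.$$

For the second inequality, note that all terms are nonnegative, and telescope along the chain from an edge at which $|t_e|$ is largest. Thus

$$|\Psi(\theta+\mathrm it)|\le(\sin\theta_{e_0})^{-\delta-1}\prod_v\Big\{\frac{16}{\Delta_v(\theta)}\Big\}^{(\delta+2)/2}\exp\{-(\delta+2)(\|t\|_\infty-|t_{e_0}|)\}. \tag{9}$$

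It follows that $\int_{\mathbb R^F}\Psi(z+\mathrm it)\,dt$ is holomorphic for $\operatorname{Re}z\in\mathcal P$. It is invariant under imaginary translations of the coordinates in $F$, so it does not depend on those coordinates.

Suppose first that $D$ is close to $I$. Neither side of (8) changes when we set $D_e=0$ for $e\in F$. The Fourier transform of $m_G$ restricted to $\mathbb R^F$ is $y\mapsto I_{G^*}(\delta,D+\mathrm iy)$, which is given by the continuation of (5). Substitute

$$\mathrm iy_e=\cos(\pi/2+\mathrm it_e),\qquad |dy_e|=\sin(\pi/2+\mathrm it_e)\,dt_e .$$

The transform, multiplied by this Jacobian, becomes $c_0c_1c_2^{p-2}\Psi(\theta+\mathrm it)$. The branches agree at $t=0$, and hence everywhere by continuity. By (9) the transform is integrable. Since $m_G$ is continuous, inversion at zero gives (8).

Both sides are analytic on the convex set of positive definite correlation matrices, so (8) holds throughout that set. □

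For Step 2, consider $\Phi(u)=\sum_{j=0}^ku^jQ_j(\mathrm e^{\mathrm iu})$ with rational functions $Q_j$. With $B_j$ denoting the Bernoulli polynomials, define

$$\Phi^\sharp(u)=\sum_{j=0}^k\frac{(2\pi)^j}{j+1}B_{j+1}\Big(\frac u{2\pi}\Big)Q_j(\mathrm e^{\mathrm iu}).$$

The next lemma is a form of a classical contour argument.

**Lemma 2.** *Suppose that no $Q_j(\mathrm e^{\mathrm iu})$ has a pole on the line $\operatorname{Re}u=a$, and that $\Phi$ is absolutely integrable on it. Then*

$$\frac1{2\pi\mathrm i}\int_{a-\mathrm i\infty}^{a+\mathrm i\infty}\Phi(u)\,du=\sum_{a<\operatorname{Re}u<a+2\pi}\operatorname{Res}\Phi^\sharp .$$

*Proof.* Let $m$ be the least order at zero among the $Q_j$. As $\operatorname{Im}u\to+\infty$, the leading term of $\Phi$ is a nonzero polynomial times $\mathrm e^{\mathrm imu}$, so integrability forces $m\ge1$. Similarly, all the $Q_j$ vanish at infinity. Hence $\Phi^\sharp$ decays exponentially at both ends of the strip. Now apply the residue theorem, using $\Phi^\sharp(u+2\pi)-\Phi^\sharp(u)=\Phi(u)$. □

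**Theorem 2.** *Let $G$ be series-parallel and let $\delta$ be a positive even integer. There are*

* *a polynomial $P$, with rational coefficients, in $\pi$, $1/\pi$ and $\theta_e,\cos\theta_e,\sin\theta_e$ $(e\in E)$, and*
* *a finite product $Q$ of factors $\sin(\sum_{e\in E}k_e\theta_e)$, with nonzero integer vectors $(k_e)$,*

*such that $Q\,I_G(\delta,D)=P$ for every positive definite correlation matrix $D$, where $\theta_e=\arccos D_e$. Both are obtained by finitely many residue calculations.*

Thus $I_G=P/Q$, the quotient being extended by continuity where $Q$ vanishes.

*Proof.* For even $\delta$, the constant $c_0$ is rational, and $c_1,c_2$ are rational multiples of $\pi$. By (5) and factorisation over components and at cut vertices, we may suppose that $G$ is two-connected. Put $n=(\delta+2)/2$. Assume for now that $\pi$ and the $\theta_e$, $e\in E\cup F$, are linearly independent over $\mathbb Q$.

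*The class of functions.* For $S\subset E$, let $\Lambda_S$ be the additive group generated by $\pi$ and the $\theta_e$, $e\in S$. Let $\mathcal A_S$ be the ring generated over $\mathbb Q(\mathrm i)$ by

$$\pi^{\pm1},\qquad\theta_e,\ \mathrm e^{\pm\mathrm i\theta_e}\ \ (e\in S),\qquad(1-\mathrm e^{\mathrm i\ell})^{-1}\ \ (\ell\in\Lambda_S\setminus2\pi\mathbb Z).$$

Let $\mathcal E_S$ be the $\mathcal A_S$-algebra of functions of $z$ generated by $z$, $\mathrm e^{\pm\mathrm iz}$ and $(\mathrm e^{\mathrm iz}-\mathrm e^{\mathrm i\ell})^{-1}$, $\ell\in\Lambda_S$.

This algebra contains $1/\sin z$ and $1/(\cos z-\cos\ell)$ for $\ell\in\Lambda_S$. It is closed under differentiation, under $\sharp$, and under the substitutions $z\mapsto\ell\pm z$. The poles of its members lie in $\Lambda_S$, and their Laurent coefficients at points of $\Lambda_S$ lie in $\mathcal A_S$.

*The recursion.* Integrating (8) in the order of elimination gives

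$$I_G=c_0c_1c_2^{p-2}(\sin\theta_{e_0})^{-\delta-1}H_{e_0}(\theta_{e_0}),$$

where

$$H_e(z)=\prod_{v:\,b(v)=e}\Big[(\sin z)^{\delta+1}\,\mathcal I_{e''}\mathcal I_{e'}\,\Delta(z,u,w)^{-n}\Big]. \tag{10}$$

Here $e',e''$ are the sides of triangle $v$, with variables $u,w$ respectively, and

$$\mathcal I_eh=\begin{cases}H_e(\theta_e)h(\theta_e),&e\in E,\\[2pt] \displaystyle\frac1{2\pi\mathrm i}\int_{\operatorname{Re}u=\theta_e}H_e(u)h(u)\sin u\,du,&e\in F.\end{cases}$$

No factor of $\Psi$ vanishes. By Fubini's theorem, the inner integrals therefore converge absolutely for almost all values of the remaining integration variables, which is all that we need.

Let $S(e)$ be the set of edges of $G$ below $e$. We prove by induction that $H_e$ agrees with a member of $\mathcal E_{S(e)}$. This is clear if the product (10) is empty. Otherwise, consider one of its factors. By (7) and partial fractions in $\cos u$,

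$$\Delta(z,u,w)^{-n}=\sum_\pm\sum_{k=1}^na_k^\pm\,(\sin z\sin w)^{k-2n}\{\cos u-\cos(w\pm z)\}^{-k}, \tag{11}$$

with rational $a_k^\pm$.

*The first side.* Put $S'=S(e')\cup(\{e'\}\cap E)$. We claim that

$$\mathcal I_{e'}\Delta^{-n}=\sum_\pm\sum_{k=1}^n(\sin z\sin w)^{k-2n}\,\Xi_k^\pm(w\pm z),\qquad\Xi^\pm_k\in\mathcal E_{S'}. \tag{12}$$

If $e'\in E$, substitute $u=\theta_{e'}$ in (11). This point is not a pole of $H_{e'}$, because $e'\notin S(e')$.

If $e'\in F$, rational independence ensures that the line of integration contains no pole. Apply Lemma 2 to the whole integrand, and then insert (11). We need the residues of $h(u)(\cos u-\cos\zeta)^{-k}$, where $h\in\mathcal E_{S'}$ and $\zeta=w\pm z$. The poles of the two factors have different real parts.

At a pole $\ell$ of $h$, the residue is an $\mathcal A_{S'}$-linear combination of powers of $(\cos\ell-\cos\zeta)^{-1}$. At $u=\pm\zeta+2\pi j$, it is a combination of derivatives of $h$ at that point, with coefficients polynomial in $\cos\zeta$ and $(\sin\zeta)^{\pm1}$. Both belong to $\mathcal E_{S'}$ as functions of $\zeta$. This proves (12).

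*The second side.* If $e''\in E$, substituting $w=\theta_{e''}$ in (12) and multiplying by $H_{e''}(\theta_{e''})$ gives a member of $\mathcal E_{S(e)}$.

If $e''\in F$, there is again no pole on the line, and we apply Lemma 2 in $w$. After expanding powers of $w\pm z$, we need the residues of terms

$$z^j(\sin z)^{k-2n}\,h(w)\,\Xi(w\pm z),\qquad h\in\mathcal E_{S(e'')},\quad\Xi\in\mathcal E_{S'}.$$

Since $\operatorname{Re}z=\theta_e\notin\Lambda_{S(e)}$, the last two factors have no common pole. At a pole $w=\ell$ of the first, the residue of their product is a combination of derivatives of $\Xi$ at $\ell\pm z$. At a pole $w=\ell\mp z$ of the second, it is a combination of derivatives of $h$ at $\ell\mp z$. The coefficients lie in $\mathcal A_{S(e)}$, so the induction is complete.

*Conclusion.* We have expressed $I_G$ as an element of $\mathcal A_E$. For $\ell\notin\pi\mathbb Z$,

$$(1-\mathrm e^{\mathrm i\ell})^{-1}=\frac12+\frac{\mathrm i(1+\cos\ell)}{2\sin\ell}.$$

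Taking real parts and clearing denominators gives an identity $QI_G=P$ of the stated form.

The lists of poles used above are determined by finitely many strict inequalities between angles. The same identity therefore holds at all nearby rationally independent points, and by continuity on an open set. By analyticity it holds for every $D$. □

The formula can be long, but (8) also gives a simple numerical method, which does not require $\delta$ to be an integer. Here and below, an *operation* is an arithmetic operation, a comparison or an evaluation of an elementary function.

**Corollary 2.** *Let $G$ be two-connected and series-parallel, $\delta\ge2$ and $0<\epsilon<1$. Put $B=C\{\log(1/\epsilon)+p\delta\log(p\delta/\lambda)\}$, with $C$ a sufficiently large absolute constant. The trapezoidal sum for (8) with mesh $\lambda/B$, restricted to $[-B,B]^\tau$, has relative error at most $\epsilon$. It can be computed in $O(pB^6\lambda^{-3})$ operations.*

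*Proof.* We may assume $\tau\ge1$. If each angle in $F$ is moved by at most $\lambda/4$, the matrix of each triangle has least eigenvalue at least $\lambda/2$. By (9), we then have $|\Psi|\le M\exp(-2\|t\|_\infty)$, where $M=(8/\lambda)^{(\delta+2)p}$.

Shifting contours bounds the Fourier transform of the integrand at $\omega$ by $M\tau^\tau\exp(-\lambda\|\omega\|_1/4)$. By Poisson summation, the infinite trapezoidal sum has error $O\{M\tau^{\tau+1}\exp(-B)\}$. The omitted nodes contribute at most $M(3\tau)^\tau\exp(-B)$. Together with (3), this gives the relative error.

There are $O(B^2/\lambda)$ nodes for each variable. Summation in the order (10) involves at most three variables at a time, which gives the cost. □

### 4.2 Two examples

**Example 1.** Let $G$ be the four-cycle, with consecutive edge angles $\theta_1,\ldots,\theta_4$. Put

$$(\beta_1,\ldots,\beta_4)=(\theta_1+\theta_2,\ \theta_3+\theta_4,\ \theta_1-\theta_2,\ \theta_3-\theta_4),\qquad(\omega_1,\ldots,\omega_4)=(\pi,\pi,0,0),$$

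and $r_j=\cos\beta_j$. For $\delta=2$, the integrand of (8) is $\sin^4u\prod_j(\cos u-r_j)^{-2}$. When the $r_j$ are distinct, Lemma 2 gives

$$I_G(2,D)=256\pi^2\sum_{j=1}^4\frac{\sin^2\beta_j+(\beta_j-\omega_j)\sin\beta_j\,\{3r_j+2\sin^2\beta_j\sum_{k\ne j}(r_j-r_k)^{-1}\}}{\prod_{k\ne j}(r_j-r_k)^2}.$$

**Example 2.** Suppose that a vertex $v$ is adjacent to all the others, and let $D'$ be the Schur complement of $D_{vv}$. A gamma integration and a Gaussian integration over row $v$ give

$$I_G(\delta,D)=c_0(2\pi)^{(p-1)/2}I_{G-v}(\delta+1,D').$$

If $G-v$ is series-parallel, Theorem 2 therefore gives a closed form for positive odd $\delta$. This covers every wheel at the customary value $\delta=3$.

## 5 A deterministic method for computing $I_G(\delta,D)$

### 5.1 The method

**Definition 1.** A set $S\subset V$ is *scalable* if the equations $\gamma_i+\gamma_j=\beta_{ij}$, $ij\in\bar E(S)$, have a real solution $(\gamma_i)$ for every real choice of $(\beta_{ij})$.

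Every set of at most three vertices is scalable. So is every set whose missing edges form a forest, and in particular every complete set.

The method again has three steps.

*Step 1.* Replace the constraints at the missing edges by narrow Gaussian kernels, and write a recursion over the tree decomposition.

*Step 2.* Bound the functions passed across the separators on a complex domain.

*Step 3.* Approximate these functions by polynomials in fractional powers, and compute the coefficients from integrals of bounded dimension.

Let $\delta\ge2$ and $0<\epsilon<1$. Fix $s$, and suppose that we are given a tree decomposition with at most $p$ bags, each of size at most $s$. Constants in this section, including those in $O(\cdot)$, depend only on $s$. Let $N$ be an integer, larger than a suitable such constant, with

$$N\ge p+\delta+1/\lambda+\log(1/\epsilon).$$

Root the tree at a node $o$. If two children of an original node have the same separator $S$, attach them to a new child with bag $S$, and repeat. This introduces no new separator. The resulting tree has at most $2p$ nodes, each with at most $2^s$ children.

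Node $a$ has bag $B_a$ and separator $S_a$ from its parent, with $S_o=\emptyset$. Let $G^*$ be obtained by making every bag complete. Number the sets $B_a\setminus S_a$ with descendants first. Let $\phi_a$ consist of the rows of $\phi$ indexed by $B_a\setminus S_a$, and let $w_a(\phi_a)$ be the product of their weights (4). These rows are supported on $B_a$.

Let $\eta=\epsilon/(4p^4)$, let $\kappa_j$ be the $N(0,j\eta^2)$ density, and put $\kappa=\kappa_1$. For $x$ indexed by $\bar E(S_a)$, define

$$g_a(x)=\int w_a(\phi_a)\prod_{a'}g_{a'}(x_{a'})\prod_{e\in\bar E(B_a)}\kappa\Big\{\Big(\phi_a^{\mathsf T}\phi_a+\sum_{a'}x_{a'}-x\Big)_e\Big\}\,d\phi_a\prod_{a'}dx_{a'}, \tag{13}$$

where $a'$ runs over the children of $a$.

The bags containing any given pair form a subtree. Convolving the kernels therefore gives

$$g_a(x)=\int\prod_rw_r(\phi_r)\prod_e\kappa_{n_e}(K_e-x_e)\prod_rd\phi_r,\qquad K=\sum_r\phi_r^{\mathsf T}\phi_r . \tag{14}$$

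Here $r$ runs over $a$ and its descendants, $e$ runs over the missing edges within their bags, and $n_e\le2p$ is the number of those bags that contain $e$.

**Lemma 3.** *The number $g_o$ satisfies $|g_o-I_G|\le\epsilon I_G/2$.*

*Proof.* By (14), $g_o=\mathbb E\{m_G(Z)\}$, where $Z$ has independent $N(0,n_e\eta^2)$ coordinates on the edges added in $G^*$. There are at most $p^2/2$ of these. With $Y$ standard normal, (3) and Hölder's inequality give

$$|g_o/I_G-1|\le\mathbb E\exp(p\|Z\|_1)-1\le\mathbb E\exp(p^4\eta|Y|)-1\le2p^4\eta=\epsilon/2.\qquad\square$$

By (14), each $g_a$ is entire. The kernels alone give a useful bound only in a strip of width of order $\eta$. Scalability adds a sector whose angle does not shrink with $\eta$.

**Lemma 4.** *There are $M=\exp\{O(N^3)\}$ and $\alpha=1/(CN^2)$, with $C$ a constant, such that the following statements hold.*

(a) *The integrals of $w_a(\phi_a)\exp\{\lambda\operatorname{tr}(\phi_a^{\mathsf T}\phi_a)/4\}$ and $g_a(x)\exp(\lambda\|x\|_\infty/4)$ are at most $M$.*

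(b) *We have $|g_a(z)|\le M$ if every coordinate of $z$ lies in $\Omega_0=\{\zeta:|\operatorname{Im}\zeta|\le\eta\}$.*

(c) *If $S_a$ is scalable, then* (b) *holds with $\Omega_0$ replaced by*

$$\Omega=\Omega_0\cup\{x\,\mathrm e^{\mathrm i\beta}:x\in\mathbb R,\ |\beta|\le\alpha\}.$$

*Also, $|\kappa|\le M$ on $\Omega$.*

*Proof.* We have $|\kappa_j|\le1/\eta$ on $\Omega_0$, and on every line $\mathrm e^{\mathrm i\beta}\mathbb R$ with $|\beta|\le\pi/4$. If $D$ is replaced by $\lambda I/2$, the integral of (4) becomes $c_{\nu_v}(2/\lambda)^{(\delta+2\nu_v)/2}$. The product of these integrals and $\eta^{-p^2}$ is $\exp\{O(N^3)\}$. This proves (b) and the first half of (a).

For the second half, integrate (14) over $x$ first. Use $|x_e|\le\operatorname{tr}K+|K_e-x_e|$ and $\langle K,D\rangle\ge\lambda\operatorname{tr}K$. The kernels involving $x$ contribute a bounded factor, and the remaining integral is bounded as before.

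For (c), let $\Theta$ be a positive diagonal matrix with $\Theta_{ii}=1$ outside $S_a$, and write $\vartheta_{ij}=\Theta_{ii}\Theta_{jj}$. Substitute $\phi_r\mapsto\phi_r\Theta$ in (14). None of these rows is indexed by a vertex of $S_a$, so the entries $\phi_{vv}$ are unchanged. For every complex $z$,

$$g_a(z)=j(\Theta)\int\Big(\prod_v2\phi_{vv}^{\delta+\nu_v-1}\Big)\exp\{-\tfrac12\langle K,\Theta D\Theta\rangle\}\prod_e\kappa_{n_e}(\vartheta_eK_e-z_e)\,d\phi, \tag{15}$$

where the Jacobian $j(\Theta)$ is a monomial. The right side is holomorphic in $\Theta$ on the open set where $\operatorname{Re}(\Theta D\Theta)\succ0$ and all $\operatorname{Re}(\vartheta_e^2)>0$. Hence (15) holds on the component of this set that contains $I$.

Now let all coordinates of $z$ lie in $\Omega$. Put $\beta_e=0$ if $z_e\in\Omega_0$. Otherwise write $z_e=x_e\mathrm e^{\mathrm i\beta_e}$, with $x_e$ real and $|\beta_e|\le\alpha$. By scalability, the equations $\gamma_i+\gamma_j=\beta_{ij}$ on $\bar E(S_a)$ have a solution. Only finitely many such systems occur for a given $s$, so we can take $\max|\gamma_i|=O(\alpha)$. Choose $C$ so that this is at most $\lambda/(8p)$.

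Set $\Theta_{ii}=\mathrm e^{\mathrm i\gamma_i}$ on $S_a$. Since $\|D\|\le p$, we have $\|\Theta D\Theta-D\|\le\lambda/4$, and each $\vartheta_e$ has argument at most $1/4$ in absolute value. The same bounds hold as $\gamma$ is shrunk to zero, so (15) applies.

In (15) we now have $|j(\Theta)|=1$ and $\operatorname{Re}(\Theta D\Theta)\succeq\lambda I/2$. The argument of each kernel lies in $\Omega_0$ or on the line $\vartheta_e\mathbb R$. The bound in the first paragraph completes the proof. □

For Step 3 we use the following theorem of Sabbah (1987) and Gyoja (1993). Let $P_1,\ldots,P_k$ be nonzero polynomials in $y\in\mathbb R^d$, and write $P^z=\prod_jP_j^{z_j}$. There is an identity

$$\beta(z)P^z=\mathcal D(z)P^{z+\mathbf1}, \tag{16}$$

where $\mathcal D(z)$ is a differential operator in $y$ with coefficients polynomial in $(y,z)$, and $\beta$ is a product of affine forms with nonnegative rational coefficients and positive rational constant terms. If the $P_j$ have rational coefficients, so may $\mathcal D$, because (16) is linear in its coefficients. Such an identity can then be found by enumeration.

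**Lemma 5.** *Fix nonzero polynomials $P_1,\ldots,P_k$ with rational coefficients such that $\mathcal O=\{y:P_j(y)>0\text{ for all }j\}$ is bounded. Let $b\ge2$ be an integer, let $0\le z_j\le b$, and let $Q$ be a nonnegative quadratic form whose coefficients are at most $b$ in absolute value. Then $\int_{\mathcal O}P^z\exp(-Q)\,dy$ can be computed to within $2^{-b}$ in $b^{O(1)}$ operations. The constants depend only on the $P_j$.*

*Proof.* Extend $P^z$ by zero outside $\mathcal O$. The extension has compact support, and has $r$ continuous derivatives when all $\operatorname{Re}z_j>r$. For smooth $h$ and large $\operatorname{Re}z_j$, integration by parts in (16) gives

$$\beta(z)\int P^zh=\int P^{z+\mathbf1}\,\mathcal D(z)^*h,$$

where $\mathcal D^*$ is the formal adjoint. Analytic continuation and continuity extend this identity to $z_j\ge0$, where $\beta(z)\ge\beta(0)>0$.

Put $r=b+d+1$ and apply the identity $r+1$ times. The required integral becomes $\int\Phi$, where

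$$\Phi=P^{z+(r+1)\mathbf1}\,q\,\exp(-Q)$$

and $q$ is a polynomial. Each application raises the degree of $q$ by $O(1)$, and multiplies the sum of its absolute coefficients by at most $b^{O(1)}$. Thus $q$ can be computed in $b^{O(1)}$ operations.

Differentiating such a term produces at most $k+1$ similar terms, with exponents lowered by at most one and the same bounds on the growth of the polynomial. The derivatives of $\Phi$ of order $r$ are therefore bounded by $b^{O(r)}$, and $|\hat\Phi(\omega)|\le b^{Cr}\|\omega\|_\infty^{-r}$ for a constant $C$.

By Poisson summation, the trapezoidal rule with mesh $\varrho$ has error $O\{(b^C\varrho)^r\}$. A fixed negative power of $b$ is a small enough mesh, and gives $b^{O(1)}$ nodes. □

### 5.2 The algorithm

Suppose first that all separators are scalable. Put $R=N^7$, and let $L$ be the least odd integer with $2^L\ge R/\eta$, so that $L=O(N)$. Put

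$$\sigma=\alpha/(4L),\qquad n=\lceil N^6/\sigma\rceil,\qquad\xi=\exp(-N^5),\qquad s'=s+2^s+1 .$$

In each coordinate we use the variable $u$ defined by $x=Ru^L$. Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $n$ in each variable, in $L^2([-1,1]^d,\prod_eu_e^{L-1}du)$. At node $a$, the dimension is $d=|\bar E(S_a)|$.

*Step 1.* Compute the Chebyshev interpolant of degree $n$ to $\kappa(Ru^L)$ on $[-s',s']$.

*Step 2.* Visit the nodes, children first. At node $a$, define $\bar g_a$ on $[-R,R]^d$ by making three changes to (13):

* restrict the entries of $\phi_a$ to $[-R^{1/2},R^{1/2}]$ and those of $x_{a'}$ to $[-R,R]$;
* replace $\kappa$ by its interpolant;
* replace each $g_{a'}(Ru^L)$ by the polynomial $q_{a'}(u)$ already computed.

*Step 3.* Use Lemma 5 to compute a polynomial $q_a$ of degree at most $n$ in each variable that is within $\xi$ of $\Pi\{\bar g_a(Ru^L)\}$ on $[-1,1]^d$.

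*Step 4.* At the root, return the number $q_o$.

**Theorem 3.** *Fix $s$. Let $\delta\ge2$ and $0<\epsilon<1$, and let $G$ be given with a tree decomposition having at most $p$ bags, each of size at most $s$. Then $I_G(\delta,D)$ can be computed deterministically, with relative error at most $\epsilon$, in*

(i) *$\{p+\delta+1/\lambda+\log(1/\epsilon)\}^{O(1)}$ operations, if every separator is scalable;*

(ii) *$(p+\delta+1/\lambda+1/\epsilon)^{O(1)}$ operations, with no condition on the separators.*

*The exponents depend only on $s$. In particular,* (i) *applies to every graph of treewidth at most three.*

*Proof.* We begin with (i).

*Approximation.* Let $|\operatorname{Im}u|\le\sigma$. If $|u|\le1/2$, then $|Ru^L|\le\eta$. Otherwise $u$ makes an angle of at most $\pi\sigma\le\alpha/L$ with the real axis. In both cases $Ru^L\in\Omega$. By Lemma 4, the functions $g_a(Ru^L)$ and $\kappa(Ru^L)$ are bounded by $M$ on a product of strips of half-width $\sigma$.

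Apply Bernstein's bound on Chebyshev coefficients in each variable (Trefethen, 2013, Ch. 8). The interpolants of degree $n$ on $[-s',s']^d$ have error at most $M\sigma^{-O(1)}\exp(-n\sigma/C)$ for a constant $C$, and this is less than $\xi$. The arguments of the kernels in Step 2 are at most $s'R$ in absolute value, so the interval in Step 1 is large enough.

*Stability.* Suppose that a polynomial in the range of $\Pi$ has supremum norm one on the cube. By Markov's inequality for derivatives, it has modulus at least $1/2$ on a subcube of side $1/(2dn^2)$. The weighted measure of that subcube is at least $n^{-O(L)}$. As $\Pi$ is a contraction in $L^2$, its norm as an operator for the supremum norm is at most $n^{O(L)}$.

Let $\varepsilon_a$ be the supremum of $|q_a(u)-g_a(Ru^L)|$ on the cube, and suppose that $\varepsilon_{a'}\le1$ for the children of $a$. By Lemma 4(a), restricting the domain of (13) causes an error of at most $M^{O(1)}\exp(-\lambda R/4)\le M^{O(1)}\xi$. Replacing the boundedly many factors causes an error of at most $M^{O(1)}R^{O(1)}(\xi+\max_{a'}\varepsilon_{a'})$. Since $g_a(Ru^L)$ is within $\xi$ of the range of $\Pi$,

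$$\varepsilon_a\le\exp\{O(N^3)\}\Big(\xi+\max_{a'}\varepsilon_{a'}\Big).$$

The tree has depth at most $2p$, so induction gives $\varepsilon_a\le\exp\{O(N^4)-N^5\}<1$ at every node. By (3), $\varepsilon_o\le\epsilon I_G/2$. Lemma 3 now gives the required accuracy.

*Cost.* The projection in Step 3 is determined by inner products with the monomials $u^k$. These equal

$$L^{-d}\int_{[-1,1]^d}\bar g_a(Rx)\prod_e\operatorname{sgn}(x_e)^{k_e}|x_e|^{k_e/L}\,dx .$$

Insert the definition of $\bar g_a$, rescale $\phi_a$ by $R^{1/2}$ and the $x_{a'}$ by $R$, and expand all the polynomials. Split the domain according to the signs of the coordinates and of the kernel arguments.

This gives $N^{O(1)}$ integrals of the form in Lemma 5. Up to sign, the $P_j$ are the coordinates $y_i$, the polynomials $1-y_i^2$, and the expressions $(\phi_a^{\mathsf T}\phi_a+\sum_{a'}x_{a'}-x)_e$. They do not involve $D$, $\delta$, $\epsilon$ or $R$, and only finitely many such families occur for a given $s$. The exponents are nonnegative. Both the exponents and the coefficients of the quadratic form are at most $N^{O(1)}$ in absolute value.

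A polynomial in the range of $\Pi$ has coefficients at most $\exp\{O(n)\}$ times its supremum on the cube. With the comparison of norms above, this bounds all the expansion coefficients, and the inverse Gram matrix of the monomials, by $\exp(N^{O(1)})$. It is therefore enough to apply Lemma 5 with $b=N^{O(1)}$. This proves (i).

For (ii), take $N\ge p+\delta+1/\lambda+1/\epsilon$, $L=1$ and $\sigma=\eta/R$. Then $n$ is still polynomial in $N$, and the same proof applies with Lemma 4(b) in place of Lemma 4(c).

Finally, a graph of treewidth at most three has a decomposition into bags of size at most four, none of which contains another. It has at most $p$ bags, and its separators have at most three vertices, so they are scalable. □

## 6 Application to the marginal likelihood

Take the prior $D=I$ with fixed $\delta\ge2$, and scale $n$ observations so that $U_{ii}=n$. The correlation matrix of $I+U$ then has least eigenvalue at least $1/(n+1)$, whatever the data and even if $n<p$. On the graphs of Theorem 3(i), marginal likelihoods and Bayes factors can therefore be computed to any number of digits at a cost polynomial in $p$, $n$ and the number of digits. Examples include wheels, lattices with three rows, and all subdivisions of a fixed graph. Because of the factorisation across complete separators, only the incomplete prime components need to satisfy the hypothesis.

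These results have limits. Theorem 2 concerns even $\delta$ only, and its formula is not claimed to have polynomial length. Theorem 3 is a statement about complexity: we have neither estimated its exponent nor implemented it, and Corollary 2 is the natural method for series-parallel graphs. For incomplete prime components of large treewidth we give only Theorem 1. Its use requires sampling the $X_k$, and it compares bounds on the variance rather than the variances themselves. We do not know whether scalability can be removed from Theorem 3(i). The first obstruction to our proof is a separator whose missing edges contain a four-cycle.
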